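# Sparing of healthy tissue in optimal hyperthermia: a cone condition and its sharpness in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed control of the stationary bio-heat equation with bounds $0\le u\le M$ is considered for small regularization parameter $\alpha$ and large $M$. The desired temperature rise is the characteristic function of a tumor. Suppose that at each boundary point the tumor has an exterior cone of half-angle $\arccos(1/\sqrt d)$, $d\in\{2,3\}$, on which the conductivity is constant. Then the optimal control vanishes in all healthy tissue and in a margin inside the tumor. On the central path the control is $O(\mu)$ there, uniformly in $\alpha$ and $M$. For constant conductivity the same holds for every simple polygon. In the plane the angle is sharp: for any smaller angle, Lipschitz tumors are constructed for which the healthy tissue receives a fraction of the optimal power arbitrarily close to one.

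**AMS MSC 2020:** 49K20, 35R35, 90C51, 92C50

**Keywords:** optimal control, hyperthermia, central path, exterior cone condition

## 1 Introduction

This paper examines an observation made by Weiser and Schiela [11] in their numerical example. They follow the central path of a hyperthermia problem with $\alpha=10^{-12}$ and find, as they expect, that nearly all power is absorbed in the tumor. Nothing in the problem confines the control to the tumor, however. We ask for which tumors the observation is true, and whether the remainder is due to the optimal control or only to the barrier.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain, and let the tumor $T\subset\Omega$ be a compact set of positive measure. We assume that the unheated body is at $37^\circ$C, and scale the temperature so that $37^\circ$C and $45^\circ$C become $0$ and $1$. The state equation is
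$$Ay:=-\operatorname{div}(\kappa\nabla y)+wy=u\ \text{ in }\Omega,\qquad \kappa\partial_ny+\beta y=0\ \text{ on }\partial\Omega .$$
The coefficients are bounded and measurable, $\operatorname{ess\,inf}\kappa>0$, and $w,\beta\ge0$ do not both vanish. With $S=A^{-1}$ and $\|\cdot\|=\|\cdot\|_{L_2}$, the problem reads
$$\min J(u)=\frac12\|Su-\chi_T\|^2+\frac\alpha2\|u\|^2\quad\text{subject to}\quad 0\le u\le M, \tag{1}$$
where $\alpha\ge0$ and $0<M<\infty$. We write $u(0)$ for its unique solution. For $\mu>0$, eliminating the multipliers from the Fischer–Burmeister system of [11] gives the central path $u(\mu)$:
$$\alpha u+p=\frac\mu u-\frac\mu{M-u},\qquad p=S(Su-\chi_T),\qquad 0<u<M. \tag{2}$$
The first equation makes $u$ a bounded, continuous, decreasing function of $p$. Thus (2) has a solution by Schauder's theorem, and only one by monotonicity.

Theorem 3.1 gives conditions on $\partial T$ and $\kappa$ under which $u(0)$ vanishes near the healthy tissue $\Omega\setminus T$ for small $\alpha$ and large $M$. In the plane, an exterior right angle of constant conductivity at each boundary point suffices. Theorem 4.1 shows that if this is weakened to any acute angle, almost all power may miss the tumor.

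Controls with small support are usually obtained from an $L_1$ cost [10], which is absent here. The closest work is that of Clason and Schiela [4], who prove existence and optimality conditions in the space of measures for $\alpha=0$, $M=\infty$. The dual of that problem is a fourth order obstacle problem, cf. [2]. To our knowledge, the dependence of the support on the shape of $T$ has not been studied. The critical angle is familiar from waiting times in Hele-Shaw flow [3, 6]. As there, it marks the cone whose positive harmonic function grows quadratically.

## 2 The central path and its limit

We first identify the limit for $\alpha,1/M,\mu\to0$. In this section $T$ may be any subset of $\Omega$ of positive measure. For measure-valued controls, related state bounds and regularization estimates are found in [8, 9].

The resolvents $R_t=(I+tA)^{-1}$, $t>0$, preserve positivity and satisfy $R_t1\le1$. We use two published facts. The operators $S$ and $R_t$ map $L_2$ boundedly into a Hölder space on $\overline\Omega$ [7, Thm. 3.14]. Moreover, $R_1f>0$ on all of $\overline\Omega$ if $0\le f\in L_2$ and $f\neq0$ [1, Cor. 4.6].

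Hence $R_1f(x)=\langle G_x,f\rangle$, where $G_x\in L_2$ is positive a.e. and continuous in $x\in\overline\Omega$. The kernel $\langle G_x,G_{x'}\rangle$ of $R_1^2$ therefore has a minimum $c_S>0$. From $S=R_1+R_1^2+R_1^2S$ we obtain
$$Sf\ge c_S\int_\Omega f\qquad\text{for }0\le f\in L_2. \tag{3}$$

**Definition 2.1.** *Let $\mathcal C$ be the closure of $\{Su:0\le u\in L_2\}$ in $L_2$. The limit state $y_0$ is the $L_2$-projection of $\chi_T$ onto $\mathcal C$, and the limit adjoint is $p_0=S(y_0-\chi_T)$.*

Since $\mathcal C$ is a closed convex cone, $y_0$ is characterized by
$$y_0\in\mathcal C,\qquad p_0\ge0,\qquad\langle y_0-\chi_T,y_0\rangle=0. \tag{4}$$
Expanding the square then gives, for every control $v$,
$$J(v)-\frac12\|y_0-\chi_T\|^2=\frac12\|Sv-y_0\|^2+\int_\Omega p_0v+\frac\alpha2\|v\|^2. \tag{5}$$

**Theorem 2.2.** *There is $c_0>0$ with $c_0\le y_0\le1$. For all $\alpha,\mu\ge0$ and $M>0$, the control $u=u(\mu)$ and its adjoint $p=S(Su-\chi_T)$ satisfy*
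$$\|p-p_0\|_{L_\infty}+\|Su-y_0\|\le C\big(\alpha^{1/4}+M^{-1/2}+\mu^{1/2}\big)$$
*with $C$ independent of $T,\alpha,M,\mu$.*

*Proof.* A function $y\in L_2$ lies in $\mathcal C$ if and only if $R_ty\le y$ for all $t>0$. Necessity follows from $Sv-R_tSv=tR_tv$. Sufficiency follows from $R_ty=S((y-R_ty)/t)$ and $R_ty\to y$ as $t\to0$.

Thus $\mathcal C$ contains $1$ and is closed under minima. Since $\min(y_0,1)$ is at least as close to $\chi_T$ as $y_0$, we have $y_0\le1$. Also $y_0\ne0$, because $\langle\chi_T,1\rangle>0$. Put $u_t=(y_0-R_ty_0)/t$. By (3),
$$0<c_S\int u_t\le Su_t=R_ty_0\le y_0\le1,\qquad 0\le u_t\le1/t.$$
This proves the first claim. It also gives $\|Su_t-y_0\|_{L_1}\le t/c_S$ and $\|u_t\|^2\le1/(c_St)$.

For $t=\sqrt\alpha+1/M$ the control $u_t$ is admissible. As $Su_t$, $y_0$ and $\chi_T$ take values in $[0,1]$,
$$J(u_t)-\tfrac12\|y_0-\chi_T\|^2\le \frac t{c_S}+\frac{\alpha}{2c_St}\le\frac{3t}{2c_S}.$$
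For $\mu>0$, convexity and (2) yield
$$J(u)-J(u_t)\le\mu\int_\Omega\Big(\frac{u-u_t}{u}+\frac{u_t-u}{M-u}\Big)\le\mu|\Omega|,$$
since at each point one fraction is nonpositive and the other is at most $1$. For $\mu=0$ the same bound follows from optimality. Now (5) and $p_0\ge0$ give the estimate for $Su-y_0$, and $p-p_0=S(Su-y_0)$ gives the rest. $\square$

## 3 Tumors with a safety margin

Next we give conditions which keep the zeros of $p_0$ away from $\partial T$. All circular cones are open and of finite height, and the height may depend on the vertex.

**Theorem 3.1.** *Suppose that each $x_0\in\partial T$ satisfies one of the following conditions.*

*(a) The set $\Omega\setminus T$ contains a circular cone with vertex $x_0$ and half-angle $\arccos(1/\sqrt d)$ on which $\kappa$ is constant.*

*(b) Near $x_0$, the conductivity is constant and $T$ coincides with a cone $\{x_0+r\omega:r\ge0,\ \omega\in\Theta\}$, where $\Theta$ is a subset of the unit sphere and $\int_\Theta\omega\omega^T\,d\omega$ is not a multiple of the identity.*

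*Then there are $\varepsilon_0,\gamma>0$ such that, whenever $\alpha,1/M,\mu\le\varepsilon_0$,*
$$u(\mu)\le\mu/\gamma\quad\text{a.e. on }\ \{x\in\Omega:\operatorname{dist}(x,\Omega\setminus T)\le\gamma\}.$$
*In particular, the optimal control $u(0)$ vanishes on this set.*

*Proof.* We first show that $p_0>0$ on $\partial T$. Assume $p_0(x_0)=0$ and take $x_0=0$. Since $p_0\ge0$ and $\operatorname{div}(\kappa\nabla p_0)$ is bounded, the inhomogeneous Harnack inequality [5, Thms. 8.17, 8.18] gives $\sup_{B_r}p_0\le C(\inf_{B_r}p_0+r^2)$ for small $r$. Thus
$$0\le p_0(x)\le C|x|^2. \tag{6}$$

In case (a), after a rotation, the cone contains $K=\{q>0,\ x_d>0,\ |x|<R\}$ for some $R>0$, where $q=d\,x_d^2-|x|^2$ is harmonic. The function $\psi=q\log(R/|x|)$ is Lipschitz on $K$, vanishes on $\partial K$, and satisfies $-\Delta\psi=(d+2)q/|x|^2$. So $A\psi$ is bounded in $K$, whereas $Ap_0=y_0\ge c_0$ there. The maximum principle gives $p_0\ge c\psi$ in $K$ with $c>0$. On the axis this contradicts (6).

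In case (b), the traceless part of the moment matrix defines a harmonic quadratic form $q$ with $\int_\Theta q\ne0$. Its Kelvin transform $q|x|^{-d-2}$ is harmonic for $x\neq0$. Let $\zeta$ be a smooth radial cutoff with small support that equals $1$ near $0$, and put
$$\varphi_n=\big(\zeta(x)-\zeta(2^nx)\big)\,q(x)|x|^{-d-2}.$$
We test $\kappa\Delta p_0=\chi_T-y_0+wp_0$ with $\varphi_n$. By (6) and scaling, $\int p_0\Delta\varphi_n$ and $\int wp_0\varphi_n$ are bounded in $n$. On the other hand, $\int\chi_T\varphi_n=n\log2\int_\Theta q$.

It remains to treat $y_0$. As $y_0\in\mathcal C$, we have $-\kappa\Delta y_0\ge-wy_0$ near $0$, so $y_0-C|x|^2$ is bounded and superharmonic for large $C$. Lower semicontinuity and the mean value inequality make $0$ a Lebesgue point of its superharmonic representative. Since $q$ has mean zero on spheres, summation over dyadic annuli gives $\int y_0\varphi_n=\int(y_0-y_0(0))\varphi_n=o(n)$. This is again a contradiction.

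Now choose $0<\varepsilon\le c_0$ such that $v=p_0-\varepsilon S1$ is positive on $\partial T$. We have $Av\ge0$ in $\Omega\setminus T$, and testing with $v^-\chi_{\Omega\setminus T}\in H^1(\Omega)$ gives $v\ge0$ there. By (3) and uniform continuity, $p_0\ge2\gamma$ within distance $\gamma$ of $\Omega\setminus T$, for some $\gamma>0$.

For small $\varepsilon_0$, Theorem 2.2 gives $p\ge\gamma$ on this set. If $\mu=0$, the optimality condition forces $u=0$ there. If $\mu>0$, (2) gives $\mu/u\ge p\ge\gamma$. $\square$

**Corollary 3.2.** *Let $\kappa$ be constant near $\partial T$. The conclusion of Theorem 3.1 holds if $T$ is convex, if $T$ is the closure of a $C^1$ domain, or if $d=2$ and $T$ is a simple polygon with arbitrary angles.*

*Proof.* Condition (a) holds except possibly at the vertices of the polygon. At a vertex with interior angle $\phi_0\in(0,2\pi)\setminus\{\pi\}$ we have $\int_{-\phi_0/2}^{\phi_0/2}\cos2\phi\,d\phi=\sin\phi_0\ne0$, so (b) holds. $\square$

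## 4 Sharpness in the plane

Although it covers all simple polygons and all $C^1$ domains, Corollary 3.2 does not extend to Lipschitz domains. Nor can the half-angle $\pi/4$ in (a) be decreased.

**Theorem 4.1.** *Let $d=2$, let $\kappa$ be constant on some open disk in $\Omega$, and let $0<\vartheta<\pi/4$ and $\varepsilon>0$. Then the disk contains a tumor $T$ with the following properties. It is the closure of a connected Lipschitz domain and has an exterior cone of half-angle $\vartheta$ at every boundary point. For all sufficiently small $\alpha\ge0$ and $1/M$,*
$$\int_Tu(0)<\varepsilon\int_\Omega u(0).$$

We prescribe the limit control as a measure on a Cantor set and construct a matching target with small values. We then replace this target by a characteristic function without changing the limit control.

After a translation, a dilation and a rescaling of $u$, the disk contains $[-2,2]^2$ and $\kappa=1$ on it. Put $Q_0=[-1,1]^2$ and fix numbers
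$$1<b_0<b_1<b<\min(2,\cot\vartheta).$$
Let $\lambda\le1/8$ be a power of $1/2$ and let $h=\lambda^j$ with $j\ge1$. Both $\lambda$ and $j$ are chosen below. Let $E\subset[0,h]$ be the self-similar Cantor set obtained by repeatedly keeping the two end intervals of relative length $\lambda$. We place it on the $x_1$-axis and write $\rho(x)=\operatorname{dist}(x,E)$.

Let $\nu$ be the natural probability measure on $E$ and $s=\log2/\log(1/\lambda)<1$. Counting intervals gives
$$\nu(B(x,r))\le C(r/h)^s,\qquad |\{\xi\in I:\operatorname{dist}(\xi,E)\le t\}|\le C|I|^st^{1-s} \tag{7}$$
for all intervals $I$ and $t\le|I|$. In particular, $|\{x\in\Omega:\rho\le t\}|\le Ct^{2-s}$.

We also use a regularized distance $D$ on $\mathbb R$. On a bounded gap $(e,e')$ of $E$ put $D(\xi)=(\xi-e)(e'-\xi)/(e'-e)$, and elsewhere put $D=\operatorname{dist}(\cdot,E)$. Then $D^2\in C^{1,1}$, and off $E$
$$\tfrac12\operatorname{dist}(\cdot,E)\le D\le\operatorname{dist}(\cdot,E),\qquad|D'|\le1,\qquad-\tfrac12\le DD''\le0. \tag{8}$$

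Take a smooth $\omega:\mathbb R\to[0,1]$ with $\omega=1$ on $[-b_1,b_1]$ and support in $[-b,b]$. For $\Lambda>0$ define, almost everywhere,
$$V(x)=\Lambda\,\rho(x)^{-2}\,\omega\big(x_2/D(x_1)\big)\,\chi_{Q_0}(x).$$
Let $\mathcal G=(A+V)^{-1}$ be the positive operator given by the Lax–Milgram lemma on $\{g\in H^1:\int Vg^2<\infty\}$. We measure its values in the norm
$$\|g\|_*=\sup_{\Omega\setminus E}\frac{|g|}{\rho^2}+\sup_{Q_0\setminus E}\frac{|\nabla g|}{\rho}.$$

The set $E$ is removable in the following sense. If $g\in H^1$, $|g|\le C\rho^2$, and $Ag=f\in L_\infty$ holds for test functions vanishing near $E$, then $g=Sf$. Indeed, cutting off a smooth test function at distance $t$ from $E$ and integrating by parts produces an error $O(|\{\rho\le t\}|)$.

The next lemma is where the acute angle is used.

**Lemma 4.2.** *The numbers $\Lambda$ and $\lambda$ can be chosen such that, with positive constants independent of $j$,*
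$$\mathcal G1\ge c\rho^2,\qquad\|\mathcal Gf\|_*\le C\|f\|_{L_\infty}.$$
*Consequently $\mathcal Gf=S(f-V\mathcal Gf)$ for $f\in L_\infty$.*

*Proof.* Choose $\tau\in(0,1/4)$ with $(1-2\tau)b_1>b_0$. Then choose $r_0\ge1$ such that
$$b_0|x_1|\le(1-2\tau)b_1(|x_1|-1)\quad\text{on }\ \Sigma=\{|x|\ge r_0,\ |x_2|\le b_0|x_1|\}.$$
The double cone $\{|x_2|\ge b_0|x_1|\}$ has a half-angle $\phi_0<\pi/4$, so we can choose $2<\gamma<\gamma_1<\pi/(2\phi_0)$. Let $a$ be a smooth positive function on the unit circle that equals $\cos\gamma_1\phi$ in the double cone, where $\phi$ is the angle with the vertical axis. With $r=|x|$, we have $-\Delta(r^\gamma a)=(\gamma_1^2-\gamma^2)r^{\gamma-2}a$ in the double cone. Also $\Delta\log(1+r^2)>0$ everywhere.

Taking first $C_1$, then $C_2$, then $C_3$ large, the function
$$\psi=C_3\big(r^\gamma a-C_1\log(1+r^2)+C_2\big)$$
satisfies $\psi\ge1+r^\gamma$ in $\mathbb R^2$ and $-\Delta\psi\ge1$ outside $\Sigma$. On $\Sigma$ we have $|\Delta\psi|\le Cr^{\gamma-2}$. We can therefore fix $\Lambda$ such that
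$$-\Delta\psi+\Lambda r^{-2}\chi_\Sigma\psi\ge1\quad\text{in }\mathbb R^2. \tag{9}$$
Let $\Psi=\max_{r\le2}\psi$, and fix $\lambda<\tau/2$ with $\Psi\tau^{-\gamma}\lambda^{\gamma-2}\le1/2$.

Put $g=\mathcal G1$, so that $0\le g\le S1$, and let $g_k$ be its essential supremum on $\{\rho\le\lambda^k\}$, $k\ge0$. The set $E$ is covered by intervals $I=[e,e+\ell]$ with $\ell=\lambda^{k+1}$ and $e\in E$, each at distance at least $\lambda^k/2$ from $E\setminus I$. For $k<j$ a single interval suffices.

In the disk $U=B(e,\tau\lambda^k)\subset Q_0$, the definition of $D$ gives $D(x_1)\ge(1-2\tau)(|x_1-e|-\ell)$. Hence $V=\Lambda\rho^{-2}\ge\Lambda|x-e|^{-2}$ on $U\cap(e+\ell\Sigma)$. By (9),
$$\bar g=\big(\ell^2+(\lambda/\tau)^\gamma g_k\big)\,\psi\big((x-e)/\ell\big)$$
satisfies $(A+V)\bar g\ge1$ in $U$, and $\bar g\ge g_k\ge g$ on $\partial U$. Testing with $(g-\bar g)^+\chi_U$ gives $g\le\bar g$ in $U$. Every point with $\rho\le\ell$ is within $2\ell$ of one of the points $e$. Thus
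$$\lambda^{-2(k+1)}g_{k+1}\le\Psi+\tfrac12\lambda^{-2k}g_k,$$
and $g\le C\rho^2$ follows.

By positivity, $|\mathcal Gf|\le C\rho^2\|f\|_{L_\infty}$. So $|\Delta\mathcal Gf|\le C\|f\|_{L_\infty}$ in $B(x,\rho(x)/2)$ for $x\in Q_0\setminus E$, and the interior gradient estimate completes the bound on $\|\mathcal Gf\|_*$.

For the lower bound let $x\in Q_0\setminus E$ and $r=\rho(x)/2$. For a small fixed $c>0$, the function $c(r^2-|\cdot-x|^2)$ is a subsolution in $B(x,r)$. This gives $g\ge c\rho^2/4$ on $Q_0$. Outside $Q_0$ we have $V=0$, and $\rho\ge3/4$ on $\partial Q_0$. Comparison with a small multiple of $S1$ and (3) give the bound there. The last assertion follows from removability. $\square$

Rapidly oscillating data have a small image under $\mathcal G$. To express this, define
$$[\sigma]=\sup\ \rho(x)^{-2}\Big|\int_Q\sigma\Big|,$$
where the supremum is taken over $x\notin E$ and all axis-parallel rectangles $Q\subset B(x,\rho(x)/2)$.

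**Lemma 4.3.** *Among functions $\sigma$ with $|\sigma|\le\chi_{Q_0}$, we have $\|\mathcal G\sigma\|_*\to0$ uniformly as $[\sigma]\to0$.*

*Proof.* Take a Whitney cover of $Q_0\setminus E$ by disks $B_i=B(x_i,\rho(x_i)/2)$, $x_i\in Q_0\setminus E$, with bounded overlap. Take a subordinate partition of unity $\zeta_i$ on $Q_0\setminus E$ with $|\nabla^k\zeta_i|\le C\rho^{-k}$ for $k\le2$. Let $v_i\in H_0^1(B_i)$ solve $-\Delta v_i=\sigma$.

A bounded sequence on the unit disk whose integrals over all rectangles tend to zero converges weak-$*$ to zero. By compactness, the corresponding Dirichlet solutions tend to zero in $C^1$. After scaling, this gives $|v_i|\le\epsilon\rho^2$ and $|\nabla v_i|\le\epsilon\rho$ for all $i$, where $\epsilon\to0$ as $[\sigma]\to0$.

For $v=\sum\zeta_iv_i$ we obtain $\|v\|_*\le C\epsilon$ and $(A+V)v=\sigma-f$ off $E$, with $|f|\le C\epsilon$. By removability $\mathcal G\sigma=v+\mathcal Gf$, and Lemma 4.2 applies. $\square$

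Next we construct the preliminary target. It is made monotone in $x_2$ on the rectangle $Q_1=[-h,2h]\times[-3h,3h]$, so that it can be approximated there by subgraphs.

**Lemma 4.4.** *The function $z=S\nu$ is bounded and belongs to $\mathcal C$. For a sufficiently large $j$ there are $\theta_0\in L_\infty$ and $\eta>0$ such that $P=S(z-\theta_0)$ satisfies*
$$2\eta\rho^2\le P\le C\rho^2 .$$
*Moreover, whenever $\|g\|_*\le\eta$, we have $0\le\theta_0+Vg\le C\chi_{Q_0}$, and on $Q_1$ this function is nonincreasing in $x_2$ and vanishes for $x_2\ge bD(x_1)$.*

*Proof.* Until $j$ is fixed, constants are independent of $j$. Let $0\le\zeta\le1$ be a smooth cutoff that is supported in $B(0,1)$ and equals $1$ on $B(0,4/5)$.

By (7), the logarithmic potential $U^\nu$ is bounded by $Cj$ on $Q_0$. Thus $\nu$ has finite energy and defines a functional on $H^1$. Since $A(z-\zeta U^\nu)$ is bounded by $Cj$, so is $z$. Mollifying $\nu$ and using (3), we find
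$$z\in\mathcal C,\qquad c_S\le z\le Cj.$$

Put $k(\xi)=e^{-\xi^2/2}\chi_{[-b,b]}(\xi)$ and
$$W(x)=\frac12\int\big(\xi D(x_1)-x_2\big)_+^2\,k(\xi)\,d\xi .$$
This function vanishes for $x_2\ge bD$ and is a linear combination of $x_2^2$ and $D^2$ for $x_2\le-bD$. By (8), it belongs to $C^{1,1}$, with $0\le W\le C\rho^2$, $|\nabla W|\le C\rho$ and $|\nabla^2W|\le C$. For $x_1\notin E$ and $t=x_2/D(x_1)$ we compute
$$\Delta W=\int_t^\infty\big(1+\xi^2D'^2+\xi(\xi-t)DD''\big)k(\xi)\,d\xi,$$
$$\partial_t\Delta W=-(1+t^2D'^2)k(t)-DD''\int_t^\infty\xi k(\xi)\,d\xi\le-\tfrac12k(t).$$
Here we used (8) and $0\le\int_t^\infty\xi k\,d\xi\le k(t)$. Hence $\Delta W$ is nonnegative and nonincreasing in $x_2$, and
$$\partial_2\Delta W\le-\frac1{2e^2\rho}\qquad\text{for }|x_2|<bD(x_1). \tag{10}$$

To localize $W$, choose $C_4$ with $\Delta\big(\zeta(x/(5h))W\big)\ge-C_4$. Let $\Xi\ge0$ be the radial function that vanishes for $|x|\le4h$ and solves $\Delta\Xi=C_4\chi_{\{4h<|x|<5h\}}$. Then
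$$\Pi=\zeta(x/(5h))W+\Xi$$
is nonnegative and subharmonic, equals $W$ on $Q_1$, and is harmonic for $|x|>5h$. It satisfies $\Pi\le Cjh^2$ on $B(0,1)$ and $|\nabla\Pi|\le Ch^2$ for $|x|\ge4/5$. Therefore
$$A(\zeta\Pi)=-\Delta\Pi+f,\qquad|f|\le Cjh^2.$$

For $N>0$ with $N\|f\|_{L_\infty}\le c_S/2$, put
$$P_1=\mathcal G(z-Nf),\qquad\theta_0=VP_1+N\Delta\Pi .$$
Then $S(z-\theta_0)=P_1+N\zeta\Pi$. Lemma 4.2 gives $\|P_1\|_*\le Cj$ and $P_1\ge2\eta\rho^2$, with $C$ and $\eta\in(0,1]$ independent of $N$ and $j$.

If $\|g\|_*\le\eta$, the function $V(P_1+g)$ is nonnegative and bounded, and it vanishes for $|x_2|\ge bD$. For $|x_2|<bD$ we have $\rho\le3D$, so on $Q_1$
$$|\partial_2(V(P_1+g))|\le C_5\,j/\rho.$$
Take $N=2e^2C_5j$. By (10), $\theta_0+Vg$ is then nonincreasing in $x_2$ on $Q_1$. Finally, $N\|f\|_{L_\infty}\le Cj^2\lambda^{2j}\le c_S/2$ for large $j$. We fix such a $j$, and the remaining bounds follow from the formulas for $P$ and $\theta_0$. $\square$

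From now on constants may depend on $j$, but not on the parameters $m$ and $\delta$ introduced below.

**Lemma 4.5.** *For every sufficiently small $m>0$ there is a tumor $T\subset Q_0$ with the geometric properties stated in Theorem 4.1 such that*
$$y_0=mz,\qquad\eta m\rho^2\le p_0\le Cm\rho^2,\qquad|T\cap\{\rho\le t\}|\le Cm\,t^{2-s}\quad(0<t\le1).$$

*Proof.* Let $\mathcal B$ be the closed convex set of all $g\in C(\overline\Omega)\cap C^1(Q_0)$ with $\|g\|_*\le\eta$. For small $m$, the densities $\theta_g=m(\theta_0+Vg)$, $g\in\mathcal B$, take values in $[0,1/2]$. Let $\delta\le1/4$ be a small power of $1/2$ with $b(1+\delta)^2<\min(2,\cot\vartheta)$, and put $L=\delta^{-1/2}$.

*Step 1: the set $T_g$.* We remove finitely many open holes from $Q_0$. Divide the part of $Q_0$ outside $Q_1$ into grid squares $Q$ of side $\delta h$. From each, remove a concentric open square so that the remaining frame has area $\delta|Q|+\int_Q\theta_g$.

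One more hole is cut from $Q_1$. Tile $[-h,2h]\setminus E$ by the maximal dyadic subintervals $I$ with $|I|\le\delta d_I$, where $d_I=\operatorname{dist}(I,E)$. They satisfy $|I|\ge\delta d_I/3$, and the values $d_I$ of neighbors differ at most by the factor $1+\delta$. Over $I=[a,a+|I|]$, let $\tilde T$ consist of the points of $Q_1$ with
$$x_2\le-Ld_I\qquad\text{or}\qquad x_1-a<\int_I\theta_g(\xi,x_2)\,d\xi. \tag{11}$$
By Lemma 4.4, this is, up to a null set, the part of $Q_1$ below the graph of a nonincreasing function $\tilde H$ on $I$, with
$$\max(-3h,-Ld_I)\le\tilde H\le b(1+\delta)d_I.$$

Divide each $I$ into $1/\delta$ equal parts and replace $\tilde H$ by its mean on each part. On the last fraction $\delta$ of each part, except the part ending at $2h$, interpolate linearly to the next value. Call the result $H$, and put $H=0$ on $E$. Its slopes are at most $CL\delta^{-3}$, and $|H|\le CL\operatorname{dist}(\cdot,E)$. Thus $H$ is Lipschitz. Using the monotonicity of $\tilde H$ for the second estimate, we have
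$$-3h\le H\le b(1+\delta)^2\operatorname{dist}(\cdot,E)<3h,\qquad\int_I|H-\tilde H|\le CL\delta\,d_I|I|. \tag{12}$$
Remove $\{x\in\operatorname{int}Q_1:x_2>H(x_1)\}$, and call the remaining set $T_g$.

The holes are Lipschitz Jordan domains with disjoint closures in the interior of $Q_0$. So $T_g$ is the closure of a connected Lipschitz domain. At points of $E$, (12) provides a vertical exterior cone of half-angle $\vartheta$. Elsewhere $\partial T_g$ is locally polygonal. Its exterior angles are at least $\pi/2$, because every corner of $H$ adjoins a horizontal piece and $H$ is constant near $-h$ and $2h$.

*Step 2: the error $\sigma_g=\theta_g-\chi_{T_g}$.* Let $Q\subset B(x,r/2)$, $r=\rho(x)$, be an axis-parallel rectangle. If $Q\not\subset Q_1$, then $r\ge2h/3$. Thus both the grid squares inside $Q$ and those cut by $\partial Q$ contribute at most $C\delta r^2$ to $|\int_Q\sigma_g|$.

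In $Q\cap Q_1$ we replace $T_g$ by $\tilde T$, with an error of at most $CL\delta r^2$ by (12), and integrate along horizontal segments. The at most two intervals $I$ that are only partly covered contribute at most $C\delta r$. By (11), a fully covered interval contributes zero unless $Ld_I\le|x_2|\le3r/2$. By (7), such exceptional intervals have total length at most $CrL^{s-1}$. Altogether,
$$[\sigma_g]\le C\delta^{(1-s)/2}\qquad\text{for all }g\in\mathcal B.$$
By Lemma 4.3 we can fix $\delta$ such that $[\sigma_g]\le m$ and $\|\mathcal G\sigma_g\|_*\le m\eta$ for all $g\in\mathcal B$.

*Step 3: a fixed point.* Put $F(g)=m^{-1}\mathcal G\sigma_g$. By Lemma 4.2,
$$F(g)=S\big(m^{-1}\sigma_g-VF(g)\big),$$
and the argument of $S$ is bounded in $L_\infty$ uniformly on $\mathcal B$. Global Hölder estimates and interior $C^{1,1/2}$ estimates show that $F(\mathcal B)$ is a relatively compact subset of $\mathcal B$.

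If $g_n\to g$ in $\mathcal B$, then $\theta_{g_n}\to\theta_g$ boundedly and a.e. The areas of the frames and the means of $\tilde H$ converge as well. Hence $\sigma_{g_n}\to\sigma_g$ in $L_2$, so $F(g_n)\to F(g)$ in $H^1$, and by compactness in $\mathcal B$. Schauder's theorem yields $g=F(g)$.

With $T=T_g$, the fixed point equation becomes $g=S(\theta_0-m^{-1}\chi_T)$. Thus
$$S(mz-\chi_T)=m(P+g).$$
This function lies between $\eta m\rho^2$ and $Cm\rho^2$. In particular, $\langle mz-\chi_T,z\rangle=m\int(P+g)\,d\nu=0$. By (4), $y_0=mz$ and $p_0=m(P+g)$.

Finally, $\theta_g\le Cm$ and $[\sigma_g]\le m$ give $|T\cap Q|\le Cm|Q|$ for each maximal dyadic square $Q$ with $\operatorname{diam}Q\le\operatorname{dist}(Q,E)/2$. Those squares which meet $\{\rho\le t\}$ lie in $\{\rho\le2t\}$, and (7) gives the last claim. $\square$

It remains to show that the controls approaching $m\nu$ cannot concentrate on so thin a set.

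*Proof of Theorem 4.1.* Take $T$ from Lemma 4.5 and write $u=u(0)$. Let $\varphi_r$ be a standard mollifier of small radius $r$, and put $v=m\,\varphi_r*\nu$. This control has integral $m$, is supported in $\{\rho\le r\}$, and satisfies $v\le C_6mr^{s-2}$ by (7). For $f\in L_2$, interior $H^2$ regularity and the finite energy of $\nu$ give
$$|\langle Sv-y_0,f\rangle|=m\Big|\int(\varphi_r*Sf-Sf)\,d\nu\Big|\le Cmr\|Sf\|_{H^2(Q_0)}\le Cmr\|f\|.$$
Choose
$$r=\max\big\{\alpha^{1/(4-s)},\ (C_6m/M)^{1/(2-s)}\big\}.$$
Then $v$ is admissible, and $r\to0$ as $\alpha,1/M\to0$. For this $v$, each term on the right of (5) is at most $Cm^2r^2$. Since $J(u)\le J(v)$,
$$\|Su-mz\|^2+m\int\rho^2u+\alpha\|u\|^2\le Cm^2r^2. \tag{13}$$

It follows that $\int u\,S1=\int Su=m\int z+O(mr)$. By (3), $cm\le\int u\le Cm$ for small $r$. Moreover,
$$\|u\|^2\le Cm^2r^{s-2}.$$
If $r^{4-s}=\alpha$, this follows from (13). Otherwise $M=C_6mr^{s-2}$, and it follows from $\|u\|^2\le M\int u$.

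Let $K=m^{-1/6}$ and $r\le1/K$. By (13), Lemma 4.5 and the Cauchy–Schwarz inequality,
$$\int_Tu\le\int_{\{\rho>Kr\}}u+\|u\|\,|T\cap\{\rho\le Kr\}|^{1/2}\le CmK^{-2}+Cm^{3/2}K\le Cm^{1/3}\int_\Omega u .$$
The constant is independent of $m$. Choosing $m$ with $Cm^{1/3}<\varepsilon$ completes the proof. $\square$

These tumors are thin and perforated, and the optimal temperature rise $mz$ is small. We do not know whether the half-angle $\arccos(1/\sqrt3)$ is optimal for $d=3$.

## 5 An explicit example

The constants in Theorem 3.1 are not explicit, so the theorem does not certify a particular value such as $\alpha=10^{-12}$. For a slab, the limiting margin can be computed from Section 2 alone.

Let $\Omega=(-L,L)\times(0,1)$, $\beta=0$ and $\kappa=w=1$, so that lengths are measured in units of $\sqrt{\kappa/w}$. Put $\xi=L-|x_1|$ and $T=\{\xi\ge b\}$ with $b>0$. Define $a>b$ by
$$\sinh a-\frac a{\cosh a}=2\sinh b,$$
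and assume $a<L$. Then $y_0=1$ and $p_0=0$ for $\xi\ge a$, while for $\xi<a$
$$y_0=\frac{\cosh\xi}{\cosh a},\qquad p_0=\int_\xi^a\sinh(t-\xi)\,(\chi_T-y_0)(t)\,dt.$$
Indeed, $Ap_0=y_0-\chi_T$, and the equation for $a$ is the boundary condition $p_0'(0)=0$. The formula shows $p_0>0$ on $[b,a)$, and the maximum principle extends this to $[0,b]$. Finally,
$$Ay_0=\tanh a\;\delta_{\{\xi=a\}}+\chi_{\{\xi>a\}}$$
is a nonnegative measure carried by $\{p_0=0\}$, so (4) holds.

By Theorem 2.2, the controls converge to this measure in the sense of distributions. Its singular part is a counterpart of the narrow band reported in [11], and it lies strictly inside the tumor. For $b\to\infty$, its depth $a-b$ tends to $\log2$ and the temperature $y_0(b)$ at the edge of the tumor tends to $1/2$. In physical units these values are $\sqrt{\kappa/w}\,\log 2$ and $41^\circ$C.
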